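# Keep Your Alignment Term: Global Convergence of IterNorm with Trace Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

IterNorm with trace loss (INTL) is a self-supervised method with a guarantee against dimensional collapse. When the eigenvectors of the embedding are frozen and the term aligning the two views is dropped, its loss is strictly convex in the spectrum and is minimized at equal eigenvalues. We remove both simplifications, while still treating the embeddings of a batch as free variables. For embedding dimension $d$ and batch size $m$, we prove that every second-order critical point of the complete loss is a global minimizer when $d\ge m+2$. This holds for every positive iteration number and penalty weight, and it can fail at $d=m+1$. We further prove that gradient flow converges exponentially to aligned, equal-eigenvalue embeddings from every initialization whose $2m$ centered vectors are linearly independent. Gradient descent with a small enough step does the same. For the trace loss alone, we determine the second-order critical points for all $d$ and $m$.

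## 1 Introduction

Joint embedding methods for self-supervised learning (SSL) ask two augmented views of an image to receive similar embeddings. On its own, this objective permits *dimensional collapse*, in which the embeddings occupy a small subspace (Hua et al., 2021). One remedy is to whiten each view before the two are compared (Ermolov et al., 2021).

Weng et al. (2024) replace exact whitening by a few Newton iterations, known as IterNorm (Huang et al., 2019), and penalize the diagonal of the output covariance. Their main result, Theorem 2 of that paper, concerns this *trace loss*. In a fixed eigenbasis, it is a strictly convex function of the normalized eigenvalues, and its unique minimizer on the simplex is the uniform spectrum.

Training differs from that problem in three ways. The eigenvectors move, the shape of the batch may make the uniform spectrum unattainable, and the objective includes an alignment term. This last term is nonconvex, and it is singular wherever an embedding vector vanishes. Does minimizing the complete loss still lead to equal eigenvalues? If so, from which initializations?

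We answer these questions with the embeddings as the optimization variables. Our contributions are the following.

- For the trace loss, with moving eigenvectors and any batch shape, every second-order critical point is a global minimizer. When the uniform spectrum is attainable, gradient flow obeys an explicit global rate (Theorem 1).
- For the complete INTL loss, every second-order critical point is a global minimizer when $d\ge m+2$. At $d=m+1$, spurious local minima exist for all large penalty weights, so the alignment term cannot always be ignored (Theorem 2).
- Our main result is that gradient flow on the complete loss converges exponentially to a global minimizer from every linearly independent initialization (Theorem 3). No smoothing of the normalization is needed.

## 2 Related Work

**Whitening loss** was introduced by Ermolov et al. (2021). Weng et al. (2022) relate it to a full-rank constraint and propose channel whitening, on which INTL is built. The closest result to ours is the fixed-eigenbasis theorem of Weng et al. (2024), and we know of no later strengthening of it. Landscape results exist for other representation losses (Ziyin et al., 2022; Wang et al., 2024), and training dynamics have been analyzed for predictor-based methods (Tian et al., 2021; Bao, 2023). Those objectives do not contain IterNorm. Draganov et al. (2024) study how the gradient of the cosine loss depends on the embedding norm. Its blow-up at small norm is the main obstacle in our convergence proof.

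**Frame potentials** are classical examples of nonconvex functions without spurious minima (Benedetto & Fickus, 2003). Mixon et al. (2021) and Caine et al. (2025) prove convergence of gradient flow from every full-spark frame. We borrow the decomposition of critical points into tight blocks from this literature, and the idea that a vanishing vector is eventually repelled from Caine et al. The energies in those works are polynomials, whereas ours has an unbounded gradient.

**Gram matrix factorization** supplies two further ideas. A rank-deficient second-order critical point yields a positive semidefinite multiplier (Burer & Monteiro, 2005; Journée et al., 2010). A sufficiently spread initialization cannot converge to a point where some direction still grows (Chizat & Bach, 2018). Zhang & Peyré (2026) obtain explicit rates for linear networks under a smooth Polyak–Łojasiewicz loss. These works require convexity or a Polyak–Łojasiewicz inequality before factorization. The complete INTL loss is nonconvex even in the Gram matrix and does not extend continuously to all Gram matrices, so both steps need new arguments.

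## 3 Trace Loss beyond a Fixed Eigenbasis

### 3.1 Preliminary and Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. A critical point is *second-order* if its Hessian is positive semidefinite. Every local minimizer is such a point.

**IterNorm.** Fix an iteration number $T\ge1$. Let $f_0=1$ and $f_{t+1}(x)=\frac12f_t(x)(3-xf_t(x)^2)$, and put $f=f_T$ and $h(x)=xf(x)^2$. Then $h$ is the $T$-fold iterate of $y\mapsto y(3-y)^2/4$. This map fixes $0$ and $1$, and has positive first and negative second derivative on $[0,1)$. Hence, as in Weng et al. (2024),

$$h(0)=0,\quad h(1)=1,\quad h'>0\text{ and }h''<0\text{ on }[0,1),\quad f\ge1\text{ on }[0,1].$$

A *view* is a nonzero matrix $Z\in\mathbb R^{n\times k}$, where $n\ge2$. Define

$$X=\frac{ZZ^\top}{|Z|^2},\qquad F=\frac{f(X)}{|Z|},\qquad G=\frac{f(Z^\top Z/|Z|^2)}{|Z|},\qquad Y=FZ=ZG.$$

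Up to a constant factor, $Y$ is the IterNorm output. Its Gram matrix is $C=YY^\top=h(X)$. We denote the rows of $Z$ and $Y$ by $z_j$ and $y_j$, and set $\rho_j=|y_j|\le1$ and $D=\operatorname{diag}(1-\rho_j^2)$. Since $G$ is invertible, $y_j=0$ exactly when $z_j=0$.

**Batch and channel whitening.** Centering confines the rows to a hyperplane, which we identify with $\mathbb R^k$. Batch whitening has $(n,k)=(d,m-1)$. Channel whitening, which the INTL algorithm uses, has $(n,k)=(m,d-1)$.

**Trace loss.** The trace loss is $\mathcal R(Z)=\sum_j(1-\rho_j^2)^2$. If $\operatorname{rank}Z\le q\le n$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathcal R(Z)\ \ge\ \tfrac1n(n-\operatorname{tr}C)^2\ \ge\ R_q:=\tfrac1n\big(n-q\,h(1/q)\big)^2. \tag{1}$$

By strict concavity, $R_1>\dots>R_n>0$, and $\mathcal R(Z)=R_n$ exactly when $X=I/n$.

**Two views.** We index views by $v\in\{1,2\}$. The matrices $\mathbf Z,\mathbf Y\in\mathbb R^{2n\times k}$ stack the two views, and $\mathbf F=F_1\oplus F_2$. Rows and standard basis vectors carry the double index $vj$.

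### 3.2 Critical Points after IterNorm

Let $x_1,\dots,x_n$ be the eigenvalues of $X$, and let $K=K(X)$ be the adjugate of $h'(X)$. It has the eigenvectors of $X$, with eigenvalues $\nu_i=\prod_{l\ne i}h'(x_l)\ge0$. We use the adjugate because $h'(X)$ is singular when $X$ has rank one.

Consider any loss $\ell(\mathbf Y\mathbf Y^\top)$ of one or two views, with $\ell$ smooth near the point in question. The matrix $\mathbf F$ is a smooth function of $Q=\mathbf Z\mathbf Z^\top$, so the loss equals $\Lambda(Q):=\ell(\mathbf F(Q)\,Q\,\mathbf F(Q))$. We write $B=\nabla\ell$ and $S=\nabla\Lambda$, both symmetric. The gradient in $\mathbf Z$ is $2S\mathbf Z$.

**Proposition 1.**

(a) *If $x_i>x_l$ then $\nu_i>\nu_l$. Moreover $\operatorname{tr}(KC)>0$, and $\operatorname{tr}(K\,\mathrm dC)=0$ for every variation with $\operatorname{tr}\mathrm dX=0$.*

(b) *We have $(KC)_{jj}\ge K_{jj}C_{jj}$, with equality only if $e_j$ is an eigenvector of $X$.*

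(c) *At a critical point $\mathbf Z$ there are real numbers $\lambda_v$ such that $N=\bigoplus_v N_v$, with $N_v=\lambda_vK(X_v)$, satisfies*

$$(B+N)\mathbf Y=0,\qquad S=\mathbf F(B+N)\mathbf F. \tag{2}$$

*If the point is second-order and $\operatorname{rank}\mathbf Z<k$, then $S\succeq0$.*

See Appendix A.1 for the proof. This is enough to describe the trace loss for every batch shape.

**Theorem 1.** *Let $T\ge1$, $n\ge2$, $k\ge1$ and $q=\min(n,k)$.*

(a) *The second-order critical points of $\mathcal R$ are its global minimizers. They are exactly the views for which $X$ has $q$ eigenvalues equal to $1/q$ and a constant diagonal. The minimum is $R_q$, and gradient flow converges to a minimizer from almost every initialization.*

(b) *If $|Z(0)|=1$ and $\operatorname{rank}Z(0)=n$, then $\det X$ is nondecreasing along gradient flow, and*

$$\mathcal R(Z(t))-R_n\le\frac{-\log\det(nX(0))}{4nt}\qquad(t>0).$$

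Appendix B.1 contains the proof. When $n>k$, the uniform spectrum cannot be reached, and the trace loss selects equal-norm tight frames instead.

## 4 IterNorm with Trace Loss and Alignment

The complete loss is

$$\mathcal L(\mathbf Z)=\sum_{j=1}^na_j+\beta\big(\mathcal R(Z_1)+\mathcal R(Z_2)\big),\qquad\beta>0, \tag{3}$$

with one of the two alignment terms

$$a_j=\Big|\frac{y_{1j}}{\rho_{1j}}-\frac{y_{2j}}{\rho_{2j}}\Big|^2\quad\text{(normalized)},\qquad a_j=|y_{1j}-y_{2j}|^2\quad\text{(plain)}.$$

The normalized loss is defined where no row vanishes. With channel whitening it is the objective in Appendix C of Weng et al. (2024), after multiplying that objective and its weight by $m$. The plain term is the one in their Eqn. 2, up to a constant factor. Our statements cover both choices unless one is named.

For $k\ge n$, inequality (1) shows that the minimum is $\mathcal L^*=2\beta R_n$. It is attained exactly on

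$$\mathcal M=\{\mathbf Z:\ X_1=X_2=I/n,\ \ Z_2\text{ is a positive multiple of }Z_1\}.$$

### 4.1 Landscape Analysis

A trajectory of the normalized loss might approach a point with zero rows, so we include such points in the analysis. For a pair of views $\mathbf Z$, let

$$\mathcal J=\{j:z_{1j}=0\text{ or }z_{2j}=0\},\qquad\mathcal S=\operatorname{span}\{e_{vj}:z_{vj}=0\}.$$

Let $\mathcal L_{\mathcal J}$ be (3) without the terms $a_j$, $j\in\mathcal J$. It is smooth near $\mathbf Z$. For the plain loss we always take $\mathcal J=\emptyset$ and $\mathcal S=\{0\}$.

**Proposition 2.** *Let $k\ge n$, and let $\mathbf Z$ be a critical point of $\mathcal L_{\mathcal J}$, with $S$ and $N$ as in (2).*

(a) *Each $e_{vj}\in\mathcal S$ is an eigenvector of $S$ with a negative eigenvalue.*

(b) *For the normalized loss, if $S\succeq0$ on $\mathcal S^\perp$, then $\|N\|<2\beta$.*

(c) *If $\mathcal J=\emptyset$ and $S\succeq0$, then $\mathbf Z\in\mathcal M$.*

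The proof is in Appendix A.2. Part (c) takes over the role that convexity plays in the usual factorization argument.

**Theorem 2.** *Let $T\ge1$ and $n\ge2$.*

(a) *If $k>n$, then for every $\beta>0$ the set of second-order critical points of $\mathcal L$ is $\mathcal M$. For the plain loss, gradient flow also converges to a point of $\mathcal M$ from almost every initialization.*

(b) *If $k=n$ and $\beta>4/(R_{n-1}-R_n)$, then $\mathcal L$ has a local minimizer outside $\mathcal M$.*

See Appendix B.2. For channel whitening, the two cases are $d\ge m+2$ and $d=m+1$.

### 4.2 Convergence Analysis

Along gradient flow, each column of $\mathbf Z$ solves the linear equation $\dot w=-2S(t)w$. If $\mathbf Z(0)$ has rank $2n$, the columns span all solutions, so all solutions are bounded. If $S(t)$ converged, its limit would therefore be positive semidefinite. Near a zero row, however, $S(t)$ has unbounded terms of either sign, and their directions need not converge. The next proposition handles such terms.

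Call a locally integrable function $e\ge0$ *negligible* if $\int_t^{t+1}e\to0$ as $t\to\infty$. Functions tending to zero and functions in $L^1$ or $L^2$ are negligible.

**Proposition 3.** *Let $S(t)$, $t\ge0$, be continuous and symmetric. Suppose that for large $t$*

$$S(t)=S_\infty+\sum_js_j\,p_j(t)p_j(t)^\top+E(t),$$

*where the sum is finite, $s_j\in\{\pm1\}$, $S_\infty$ is symmetric and $\|E\|$ is negligible. Let $\mathcal N$ be the negative spectral subspace of $S_\infty$, and let $\mathcal S$ be a subspace of $\mathcal N$. Suppose that the $p_j$ are $C^1$ and that, for some nonnegative $g\in L^2$,*

$$|p_j|\to\infty,\quad p_i\cdot p_j=O(1)\ \ (i\ne j),\quad\operatorname{dist}(p_j,\mathcal S)=O(1),\quad|\dot p_j|=O(g|p_j|^2). \tag{4}$$

*If all solutions of $\dot w=-2S(t)w$ are bounded, then $\mathcal N=\mathcal S$.*

Appendix A.3 gives the proof. It uses an indefinite quadratic Lyapunov function, a classical device (Coppel, 1978), which we adapt to follow the directions $p_j$.

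**Theorem 3.** *Let $T\ge1$, $n\ge2$ and $\beta>0$. Suppose that the $2n$ rows of $\mathbf Z(0)$ are linearly independent.*

(a) *The flow $\dot{\mathbf Z}=-\nabla\mathcal L(\mathbf Z)$ exists for all $t\ge0$ and converges exponentially to a point of $\mathcal M$.*

(b) *There is $\eta_0>0$ such that gradient descent from $\mathbf Z(0)$, with any constant step $\eta\in(0,\eta_0)$, converges linearly to a point of $\mathcal M$.*

*The convergence constants and $\eta_0$ may depend on $\mathbf Z(0)$, $T$ and $\beta$.*

The proof is in Appendix B.3. For channel whitening, almost every initialization meets the hypothesis once $d\ge2m+1$. The main benchmarks of Weng et al. (2024) lie in this range: they use $(d,m)=(2048,256)$, $(4096,128)$, and $d=8192$ with $m\le512$.

**Connection to the fixed-eigenbasis theorem.** Weng et al. (2024) identify the optimal spectrum of the penalty. Theorem 3 shows that the complete loss reaches this spectrum and aligns the views as it does so. At $k=n$ the penalty alone has no spurious minima, while the complete loss can have them. Our results therefore do not follow from a property of the penalty alone.

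**Connection to encoders.** Suppose a $C^2$ encoder map $\theta\mapsto\mathbf Z(\theta)$ has a surjective differential at $\theta$. By the chain rule, second-order criticality in $\theta$ implies second-order criticality in $\mathbf Z$, so the landscape statement of Theorem 2(a) applies. For channel whitening, surjectivity holds whenever the last layer is linear and its $2m$ inputs are linearly independent.

## 5 Conclusion

We extended the guarantee for INTL from convexity of the penalty in a frozen eigenbasis to global convergence of the complete two-view loss. The landscape is benign for $d\ge m+2$, and this bound cannot be lowered to $m+1$.

Our convergence results concern the free embeddings of one batch. They do not cover stochastic training of network weights, or batch whitening followed by per-sample normalization. Within our model, the complete loss for $k<n$ and the flow of the normalized loss for $n<k<2n$ remain open.

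## References

- H. Bao. Feature normalization prevents collapse of non-contrastive learning dynamics. arXiv:2309.16109, 2023.
- J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 18, 2003.
- S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Math. Program.*, 103, 2005.
- A. Caine, T. Needham and C. Shonkwiler. Optimization and the topology of spaces of Parseval frames. arXiv:2505.14860, 2025.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- W. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.
- A. Draganov, S. Vadgama and E. Bekkers. The hidden pitfalls of the cosine similarity loss. arXiv:2406.16468, 2024.
- A. Ermolov, A. Siarohin, E. Sangineto and N. Sebe. Whitening for self-supervised representation learning. *ICML*, 2021.
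- T. Hua et al. On feature decorrelation in self-supervised learning. *ICCV*, 2021.
- L. Huang et al. Iterative normalization: Beyond standardization towards efficient whitening. *CVPR*, 2019.
- M. Journée, F. Bach, P.-A. Absil and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20, 2010.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.
- J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.
- D. Mixon, T. Needham, C. Shonkwiler and S. Villar. Three proofs of the Benedetto–Fickus theorem. arXiv:2112.02916, 2021.
- Y. Tian, X. Chen and S. Ganguli. Understanding self-supervised learning dynamics without contrastive pairs. *ICML*, 2021.
- P. Wang et al. A global geometric analysis of maximal coding rate reduction. arXiv:2406.01909, 2024.
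- X. Weng et al. An investigation into whitening loss for self-supervised learning. *NeurIPS*, 2022.
- X. Weng, Y. Ni, T. Song, J. Luo, R. M. Anwer, S. Khan, F. S. Khan and L. Huang. Modulate your spectrum in self-supervised learning. *ICLR*, 2024. arXiv:2305.16789.
- S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
- L. Ziyin et al. What shapes the loss landscape of self-supervised learning? arXiv:2210.00638, 2022.

## A Proofs of Propositions

### A.1 Proof of Proposition 1

(a) If $x_i>x_l$, every $x_p$ with $p\ne i$ is less than $1$. Thus

$$\nu_i-\nu_l=\big(h'(x_l)-h'(x_i)\big)\prod_{p\ne i,l}h'(x_p)>0.$$

For a largest eigenvalue $x_i$ we have $\nu_ih(x_i)>0$, so $\operatorname{tr}(KC)>0$. Since $K$ commutes with $X$,

$$\operatorname{tr}(K\,\mathrm dC)=\operatorname{tr}(Kh'(X)\,\mathrm dX)=\det h'(X)\operatorname{tr}\mathrm dX=0.$$

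(b) Let $\omega_i$ be the squared coordinates of $e_j$ in an eigenbasis of $X$. Then

$$(KC)_{jj}-K_{jj}C_{jj}=\tfrac12\sum_{i,l}\omega_i\omega_l(\nu_i-\nu_l)\big(h(x_i)-h(x_l)\big).$$

By (a), every term is nonnegative. All terms vanish only if $e_j$ lies in one eigenspace.

(c) We first show that, for one view, the differential of $Z\mapsto Y$ has rank $nk-1$. It annihilates the radial direction. Suppose $\mathrm dY=0$ and $\mathrm d|Z|=0$, so that $\mathrm dC=0$. In an eigenbasis of $X$, the entry $(\mathrm dC)_{il}$ is $(\mathrm dX)_{il}$ times the divided difference of $h$ at $x_i,x_l$. This factor is positive unless $x_i=x_l=1$, which happens for at most one diagonal entry. As $\operatorname{tr}\mathrm dX=0$, we obtain $\mathrm dX=0$. Hence $0=\mathrm dY=F\,\mathrm dZ$, and $\mathrm dZ=0$.

The image of the differential is therefore a hyperplane. By (a), $KY$ is nonzero and orthogonal to it. At a critical point, the block of $B\mathbf Y$ belonging to this view is also orthogonal to it. This gives $(B+N)\mathbf Y=0$.

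For any symmetric $\mathrm dQ$, part (a) gives $\operatorname{tr}(N\,\mathrm d(\mathbf FQ\mathbf F))=0$. Consequently

$$\mathrm d\Lambda=\operatorname{tr}\big((B+N)\,\mathrm d(\mathbf FQ\mathbf F)\big)=\operatorname{tr}\big(\mathbf F(B+N)\mathbf F\,\mathrm dQ\big).$$

The terms containing $\mathrm d\mathbf F$ vanish because $(B+N)\mathbf FQ=(B+N)\mathbf Y\mathbf Z^\top=0$.

Finally, if $\mathbf Zu=0$ for a unit vector $u$, the loss at $\mathbf Z+\varepsilon wu^\top$ is $\Lambda(Q+\varepsilon^2ww^\top)$. Second-order criticality gives $w^\top Sw\ge0$ for every $w$. ∎

### A.2 Proof of Proposition 2

We have $B=\sum_{j\notin\mathcal J}A_j-2\beta(D_1\oplus D_2)$, where $A_j$ is supported on the coordinates $1j,2j$. For the normalized and plain losses respectively, it equals

$$\begin{pmatrix}c_j/\rho_{1j}^2&-1/(\rho_{1j}\rho_{2j})\\-1/(\rho_{1j}\rho_{2j})&c_j/\rho_{2j}^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{5}$$

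Here $c_j$ is the cosine of the angle between $y_{1j}$ and $y_{2j}$.

**Normalized loss.** Take the inner product of row $vj$ of $(B+N)\mathbf Y=0$ with $y_{vj}$. The alignment term contributes zero, so

$$(N_vC_v)_{jj}=2\beta(1-\rho_{vj}^2)\rho_{vj}^2. \tag{6}$$

Summing over $j$ gives $\lambda_v\ge0$. Applying (6) to a nonzero row shows that the smallest eigenvalue of $N_v$ is less than $2\beta$.

If $z_{vj}=0$, then $X_ve_j=0$. Thus $e_{vj}$ is an eigenvector of $\mathbf F$, of $N_v$ with its smallest eigenvalue, and of $B$ with eigenvalue $-2\beta$. Part (a) follows from (2).

Now suppose $S\succeq0$ on $\mathcal S^\perp$. Since $\mathbf F$ is invertible and preserves $\mathcal S^\perp$, also $B+N\succeq0$ there. Test this on $b=\rho_{1j}e_{1j}+\rho_{2j}e_{2j}\in\mathcal S^\perp$. Using (5), (6) and $a_j=2-2c_j$, we obtain

$$0\le b^\top(B+N)b=-a_j-\sum_v\lambda_v\big[(K_vC_v)_{jj}-(K_v)_{jj}(C_v)_{jj}\big],$$

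where $a_j$ is omitted if $j\in\mathcal J$. By Proposition 1(b), every term on the right is nonpositive, so each is zero.

If $\lambda_v>0$, it follows that $X_v$ is diagonal. If $\lambda_v=0$, then (6) makes each diagonal entry of $C_v$ equal to $0$ or $1$. Since $0\preceq C_v\preceq I$, the matrices $C_v$ and $X_v$ are again diagonal.

Thus $N_v$ is diagonal. Its entry is $2\beta(1-\rho_{vj}^2)<2\beta$ on a nonzero row, and is its smallest eigenvalue on a zero row. This proves (b).

If $\mathcal J=\emptyset$, the diagonal entries $x_j$ of $X_v$ lie in $(0,1)$, and (6) becomes

$$2\beta\,(1-h(x_j))\,h'(x_j)=\lambda_v\det h'(X_v).$$

The function $(1-h)h'$ is strictly decreasing, so $X_v=I/n$. Since every $a_j$ is zero, $\mathbf Z\in\mathcal M$.

**Plain loss.** Only (c) needs proof. The diagonal blocks of $B+N\succeq0$ are $P_v=I-2\beta D_v+N_v$, and (2) gives $Y_2=P_1Y_1$.

Suppose $\lambda_1<0$. Then $0\preceq P_1\preceq I$ and $\operatorname{tr}((I-P_1)C_1)>0$. Hence $Y_2^\top Y_2\preceq Y_1^\top Y_1$, with strictly smaller trace. This contradicts the identity $\operatorname{tr}h^{-1}(Y_v^\top Y_v)=1$, valid for both views. So $\lambda_1\ge0$, and likewise $\lambda_2\ge0$.

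Here $\ell$ is convex. If $\mathbf Y_*$ is the output at a point of $\mathcal M$, then

$$\mathcal L^*-\mathcal L(\mathbf Z)\ge\operatorname{tr}B(\mathbf Y_*\mathbf Y_*^\top-\mathbf Y\mathbf Y^\top)\ge\sum_v\lambda_v\operatorname{tr}K_v\big(C_v-h(1/n)I\big).$$

By concavity, each trace on the right is at least $\sum_i\nu_ih'(x_i)(x_i-1/n)=0$. Hence $\mathbf Z\in\mathcal M$. ∎

### A.3 Proof of Proposition 3

Suppose $\mathcal N\ne\mathcal S$. We construct an unbounded solution. Below, $e(t)$ denotes a negligible function that may change between estimates.

#### A.3.1 A moving quadratic form

Let $J_\infty$ equal $I$ on $\mathcal N$ and $-I$ on $\mathcal N^\perp$. Choose $\gamma>0$ so that all negative eigenvalues of $S_\infty$ are at most $-2\gamma$. Then

$$-(J_\infty-\xi I)(S_\infty+\gamma I)\succeq\tfrac\gamma2I\qquad\text{for }|\xi|\le\tfrac12. \tag{7}$$

For large $t$, put $u_j=p_j/|p_j|$ and $P=\sum_ju_ju_j^\top$, and define the bounded symmetric matrix

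$$J=(I-P)J_\infty(I-P)-\sum_js_ju_ju_j^\top.$$

The assumptions (4) give

$$(I-P)p_j=o(1),\quad Jp_j=-s_jp_j+o(1),\quad J_\infty p_j=p_j+O(1),\quad|\dot u_j|=O(g|p_j|). \tag{8}$$

We claim that, uniformly in $w$ and $|\xi|\le\frac12$,

$$\mathcal Q_\xi(w):=w^\top\dot Jw-4w^\top(J-\xi I)(S+\gamma I)w\ \ge\ (2\gamma-e(t))|w|^2. \tag{9}$$

Write $\kappa=(\sum_j(p_j\cdot w)^2)^{1/2}$. There are three contributions to $\mathcal Q_\xi$.

*The rank-one terms.* By (8), these contribute

$$4\sum_j(1+s_j\xi)(p_j\cdot w)^2+o(1)\kappa|w|\ \ge\ 2\kappa^2-o(1)\kappa|w|.$$

*The remaining part of $S+\gamma I$.* We have $|u_j\cdot w|\le\kappa/|p_j|$ and $J_\infty u_j=u_j+o(1)$. Expanding $J$ gives $|(J-J_\infty)w|\le o(1)(\kappa+|w|)$. By (7), the matrix $S_\infty+\gamma I+E$ contributes at least

$$(2\gamma-e)|w|^2-o(1)\kappa|w|.$$

*The derivative of $J$.* We have

$$w^\top\dot Jw=-2w^\top\dot PJ_\infty(I-P)w-2\sum_js_j(u_j\cdot w)(\dot u_j\cdot w).$$

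Expand $\dot P=\sum_j(u_j\dot u_j^\top+\dot u_ju_j^\top)$. Every term with a factor $u_j\cdot w$ is $O(g\kappa|w|)$. The other terms are multiples of $(\dot u_j\cdot w)\,u_j^\top J_\infty(I-P)w$. By (8), $|(I-P)J_\infty u_j|=O(1/|p_j|)$, so these terms are $O(g|w|^2)$.

Adding the three contributions gives

$$\mathcal Q_\xi(w)\ge2\kappa^2-\big(O(g)+o(1)\big)\kappa|w|+(2\gamma-e)|w|^2.$$

Completing the square in $\kappa$ proves (9), because $g^2$ is negligible.

#### A.3.2 An unbounded solution

For a nonzero solution $w(t)$, set $W=w^\top Jw$ and $\xi=W/|w|^2$. Since $w^\top(J-\xi I)w=0$, differentiation gives

$$\dot\xi=\mathcal Q_\xi(w)/|w|^2,\qquad\dot W=\mathcal Q_0(w)+4\gamma W.$$

Fix a unit vector $w_0\in\mathcal N\cap\mathcal S^\perp$. Then $u_j\cdot w_0\to0$, so $w_0^\top Jw_0\to1$. Let $\varepsilon=\min(1/8,\gamma/2)$, and let $e$ be the function in (9). Choose $t_0$ so large that $w_0^\top J(t_0)w_0>1/2$ and

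$$\int_a^be\le\varepsilon(b-a+1)\qquad\text{for all }b\ge a\ge t_0.$$

Take the solution with $w(t_0)=w_0$. If $\xi$ ever reached $1/4$, it would fall from $1/2$ to $1/4$ on some interval $[a,b]$ while staying between these values. By (9),

$$-\tfrac14\ge2\gamma(b-a)-\varepsilon(b-a+1)\ge-\tfrac18,$$

which is false. Hence $W>|w|^2/4$ for $t\ge t_0$, and (9) gives $\dot W\ge4(\gamma-e)W$. Thus $W\to\infty$. Since $J$ is bounded, $w$ is unbounded. ∎

## B Proofs of Theorems

We use two published results.

**Finite length** (Kurdyka, 1998, Theorem 2). For a positive $C^1$ semialgebraic function on a bounded open subset of Euclidean space, the trajectories of the negative gradient have uniformly bounded length.

**Saddle avoidance** (Lee et al., 2019, applied to the time-one map of the flow). For the gradient flow of a smooth function on a compact Riemannian manifold, the initial points that converge to critical points with a negative Hessian eigenvalue form a null set.

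Our losses are invariant under positive scaling of each view, so gradient flow conserves each $|Z_v|$. The trace loss and the plain loss are smooth on the resulting sphere or product of spheres. For these two losses, the cited results imply that almost every trajectory converges to a second-order critical point. The almost-everywhere claims in Theorems 1 and 2 therefore follow from the landscape claims.

### B.1 Proof of Theorem 1

(a) Let $Z$ be a second-order critical point. Here $B=-2D$, so (2) reads $2DY=NY$ with $N=\lambda K$. Pairing with $Y$ gives $\lambda\ge0$. If $\lambda=0$, every $\rho_j$ is $0$ or $1$. Then $C$ has the eigenvalue $1$, and $X$ has rank one.

On the range of $X$ we have $D=N/2$. Thus $D$ preserves this range and, being symmetric, the kernel of $X$. It follows that $D$ commutes with $X$.

Group the coordinates by the value $\delta$ of $D$. Then $C$ is block diagonal. Each block has at most one distinct nonzero eigenvalue, and these eigenvalues increase strictly with $\delta$. This follows from Proposition 1(a) if $\lambda>0$, and is trivial in rank one.

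Suppose two blocks have values $\delta>\delta'$. The second contains a unit eigenvector $u$ of $C$ with eigenvalue $c'\ge1-\delta'>0$. The first contains a unit vector $w\in\ker C$. Otherwise $C$ would equal $(1-\delta)I$ on it, and $1-\delta<c'$ would contradict the ordering.

Multiply $Z$ on the left by the rotation taking $u$ to $u\cos\varepsilon+w\sin\varepsilon$ in the plane of $u$ and $w$. This changes $C$ by

$$c'\sin^2\varepsilon\,(ww^\top-uu^\top)+c'\sin\varepsilon\cos\varepsilon\,(uw^\top+wu^\top).$$

The last matrix has zero diagonal, because $u$ and $w$ have disjoint supports. So $\mathcal R$ changes by $-2c'(\delta-\delta')\varepsilon^2+O(\varepsilon^4)$, contradicting second-order criticality.

Hence $D=\delta I$, and the nonzero eigenvalues of $X$ are equal. Since $\operatorname{tr}C<n$, we have $\delta>0$ and $\lambda>0$. If $\operatorname{rank}Z<q$, Proposition 1(c) gives $N\succeq2\delta I$. But $N=2\delta I$ on the range of $X$, and $N$ is strictly smaller on the nontrivial kernel. So $\operatorname{rank}Z=q$. As $C$ is a multiple of $X$, the diagonal of $X$ is constant.

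Every view with these properties has loss $R_q$, and is a global minimizer by (1). Conversely, global minimizers exist by compactness and are second-order critical.

(b) Let $H$ be the gradient of the trace loss as a function of $X$, and put $\mu=\operatorname{tr}(HX)$. The flow is $\dot Z=-2(H-\mu I)Z$, which preserves rank. Therefore

$$\frac{\mathrm d}{\mathrm dt}\log\det X=4n\operatorname{tr}\big(H(X-I/n)\big)\ge4n\big(\mathcal R(Z)-R_n\big).$$

The inequality uses the convexity found by Weng et al. (2024). The segment from $X$ to $I/n$ has a fixed eigenbasis, so each $1-h(X)_{jj}$ is nonnegative and convex along it.

Now integrate, as in the standard analysis of mirror descent. The bound follows because $\log\det(nX)\le0$ and $\mathcal R(Z(t))$ is nonincreasing. ∎

### B.2 Proof of Theorem 2

(a) Let $\mathbf Z$ be a second-order critical point. The off-diagonal entries in (5) are nonzero. Hence row $1j$ of $(B+N)\mathbf Y=0$ expresses $y_{2j}$ as a combination of the rows of $Y_1$. It follows that $\operatorname{rank}\mathbf Z=\operatorname{rank}\mathbf Y\le n<k$. Proposition 1(c) gives $S\succeq0$, and Proposition 2(c) gives $\mathbf Z\in\mathcal M$. The converse holds because points of $\mathcal M$ are minimizers.

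(b) Consider the set

$$\Omega=\{\mathbf Z:\ |Z_1|=|Z_2|=1,\ \ \det Z_1>0>\det Z_2,\ \ \mathcal L(\mathbf Z)\le\mathcal L^*+4\}.$$

It contains the pair $Z_1=I/\sqrt n$, $Z_2=\operatorname{diag}(-1,1,\dots,1)/\sqrt n$. On the closure of $\Omega$ we have $\mathcal R(Z_v)\le R_n+4/\beta<R_{n-1}$. By (1), both views are invertible there, so $\Omega$ is compact.

A minimizer of $\mathcal L$ on $\Omega$ is a local minimizer of $\mathcal L$, by scale invariance and because the determinant conditions are open. Its determinants have opposite signs, so it is not in $\mathcal M$. ∎

### B.3 Proof of Theorem 3

We treat the normalized loss first. Implied constants may depend on the trajectory but not on time. Since $|Z_v|$ is conserved, the matrices $F_v$, $G_v$ and their inverses are bounded, as are their differentials. In particular, $\rho_{vj}$ and $|z_{vj}|$ are comparable. Put

$$g=|\dot{\mathbf Z}|,\qquad\sigma_j=\sqrt{1-c_j^2},\qquad r_j=\min_v\rho_{vj},\qquad\tau_j=\sigma_j/r_j.$$

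#### B.3.1 The flow exists and has a limit

Let $\alpha_{vj}=\nabla_{y_{vj}}a_j$. It is orthogonal to $y_{vj}$ and has norm $2\sigma_j/\rho_{vj}$. The gradient $\Gamma_v$ of the loss with respect to $Y_v$ has rows

$$\Gamma_{vj}=\alpha_{vj}-4\beta(1-\rho_{vj}^2)y_{vj}.$$

Vary the single row $z_{vj}$ in a direction $\zeta$. Since $G_v$ is a smooth function of $Z_v^\top Z_v$, we have $\|\mathrm dG_v\|=O(\rho_{vj}|\zeta|)$. So for any $n\times k$ matrix $V$ with rows $V_i$,

$$\langle V,\mathrm dY_v\rangle=V_j\cdot G_v\zeta+O\Big(\rho_{vj}|\zeta|\sum_i|V_i|\rho_{vi}\Big). \tag{10}$$

For $V=\Gamma_v$ the sum is bounded, and we obtain

$$\dot z_{vj}=-G_v\alpha_{vj}+O(\rho_{vj}). \tag{11}$$

As $z_{vj}\cdot G_v\alpha_{vj}=y_{vj}\cdot\alpha_{vj}=0$, this gives $\frac{\mathrm d}{\mathrm dt}|z_{vj}|^2=O(|z_{vj}|^2)$. No row vanishes in finite time, so the flow exists for all $t\ge0$.

The trajectory lies in a bounded open semialgebraic set on which no row vanishes. Kurdyka's theorem gives $g\in L^1$, and the identity $\frac{\mathrm d}{\mathrm dt}\mathcal L=-g^2$ gives $g\in L^2$. Hence $\mathbf Z(t)$ has a limit $\mathbf Z_\infty$. From now on, $\mathcal J$ and $\mathcal S$ refer to this limit.

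#### B.3.2 Behavior near the limit

Let $j\in\mathcal J$, so that $r_j\to0$. Applying (11) to the view attaining $r_j$ gives $\tau_j=O(g+r_j)$. Thus $\tau_j$ and $\tau_j^2$ are negligible. Again by (11),

$$\dot a_j=\sum_v\alpha_{vj}\cdot(G_v\dot z_{vj}+\dot G_vz_{vj})=O(g^2+g).$$

So $a_j$ and $c_j$ converge. Since $\sigma_j\le\tau_j$ is negligible, $\sigma_j\to0$ and $c_j\to s_j$ for some $s_j\in\{\pm1\}$.

Next, $|\nabla\mathcal L_{\mathcal J}(\mathbf Z(t))|\le g+O(\sum_{j\in\mathcal J}\tau_j)$. The left side converges and the right side is negligible, so $\mathbf Z_\infty$ is a critical point of $\mathcal L_{\mathcal J}$. Let $S_\infty$, $N$ and $\lambda_v$ be the objects that (2) assigns to it.

Write the flow as $\dot{\mathbf Z}=-2S(t)\mathbf Z$. The contribution of $\mathcal L_{\mathcal J}$ to $S(t)$ is $S_\infty+o(1)$. For $j\in\mathcal J$, the differential of $a_j$ as a function of $Q$ is

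$$\operatorname{tr}(\mathbf FA_j\mathbf F\,\mathrm dQ)+2\operatorname{tr}\big(\mathrm d\mathbf F\,\mathbf Z\,(A_j\mathbf Y)^\top\big).$$

Since $|A_j\mathbf Y|=O(\tau_j)$, its contribution to $S(t)$ is $\mathbf FA_j\mathbf F+O(\tau_j)$. Define

$$p_j=\mathbf F\Big(\frac{e_{1j}}{\rho_{1j}}-s_j\frac{e_{2j}}{\rho_{2j}}\Big).$$

For large $t$ we have $|c_j-s_j|\le\sigma_j^2$, so (5) gives $\mathbf FA_j\mathbf F=s_jp_jp_j^\top+O(\tau_j^2)$. Therefore

$$S(t)=S_\infty+\sum_{j\in\mathcal J}s_jp_jp_j^\top+E(t),\qquad\|E\|\text{ negligible}.$$

We now check (4). The norm $|p_j|$ is comparable to $1/r_j$, so it tends to infinity. Both $|\dot\rho_{vj}|$ and $\|\dot{\mathbf F}\|$ are $O(g)$, which gives $|\dot p_j|=O(g|p_j|^2)$.

For every integer $l\ge1$, the $(i,j)$ entry of $(Z_vZ_v^\top)^l$ is $z_{vi}^\top(Z_v^\top Z_v)^{l-1}z_{vj}$. Since $f$ is a polynomial,

$$(F_v)_{ij}=O(\rho_{vi}\rho_{vj}),\qquad(F_v^2)_{ij}=O(\rho_{vi}\rho_{vj})\qquad(i\ne j).$$

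The second estimate gives $p_i\cdot p_j=O(1)$. By the first, the only coordinates of $p_j$ that can be unbounded are those $vj$ with $\rho_{vj}\to0$. Hence $\operatorname{dist}(p_j,\mathcal S)=O(1)$.

#### B.3.3 The limit is a global minimizer

Since $\mathbf Z(0)$ has rank $2n$, every solution of $\dot w=-2S(t)w$ equals $\mathbf Z(t)u$ for a fixed $u\in\mathbb R^k$. All solutions are therefore bounded. By Proposition 2(a), $\mathcal S$ lies in the negative spectral subspace of $S_\infty$. Proposition 3 shows that the two subspaces are equal. Thus $S_\infty\succeq0$ on $\mathcal S^\perp$, and Proposition 2(b) gives $\|N\|<2\beta$.

Suppose $z_{vj}(t)\to0$. Apply (10) with $\zeta=z_{vj}$ and

$$V(t)=\Gamma_v(t)+2\lambda_vK(X_v(t))Y_v(t).$$

By Proposition 1(a), $\langle V,\mathrm dY_v\rangle=\langle\Gamma_v,\mathrm dY_v\rangle$. By (2) at the limit, $V_i=o(1)$ for $i\notin\mathcal J$, and $V_i=\alpha_{vi}+o(1)$ for $i\in\mathcal J$. In the latter case $|\alpha_{vi}|\rho_{vi}=2\sigma_i\to0$. So the sum in (10) tends to zero, and

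$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm dt}|z_{vj}|^2&=-V_j\cdot y_{vj}+o(\rho_{vj}^2)\\&=4\beta(1-\rho_{vj}^2)\rho_{vj}^2-2\lambda_v(K_vC_v)_{jj}+o(\rho_{vj}^2)\\&\ge\big(4\beta-2\|N\|-o(1)\big)\rho_{vj}^2.\end{aligned}$$

The positive function $|z_{vj}|$ is thus eventually increasing, which contradicts $z_{vj}\to0$. Hence $\mathcal J=\emptyset$ and $S_\infty\succeq0$. Proposition 2(c) gives $\mathbf Z_\infty\in\mathcal M$.

For the plain loss, the flow is smooth on a product of spheres. It converges to a critical point by Kurdyka's theorem, and $S(t)\to S_\infty$. Proposition 3 with an empty sum and $\mathcal S=\{0\}$ gives $S_\infty\succeq0$. Proposition 2(c) again gives $\mathbf Z_\infty\in\mathcal M$.

#### B.3.4 The rate and gradient descent

Work near $\mathbf Z_\infty$ and write $\Delta=\mathcal L-\mathcal L^*$. Since $h''(1/n)<0$, there is $c_0>0$ such that

$$\mathcal R(Z_v)-R_n\ge2\big(1-h(1/n)\big)\big(nh(1/n)-\operatorname{tr}C_v\big)\ge c_0|X_v-I/n|^2.$$

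Hence $\tilde Z_v=(nX_v)^{-1/2}Z_v$ is within $O(\sqrt\Delta)$ of $Z_v$ and has the uniform spectrum. The function $(\sum_ja_j)^{1/2}$ is locally Lipschitz and is at most $\sqrt\Delta$ at $\mathbf Z$. At $(\tilde Z_1,\tilde Z_2)$ it is a fixed positive multiple of $\big|\tilde Z_1/|\tilde Z_1|-\tilde Z_2/|\tilde Z_2|\big|$. Therefore $\operatorname{dist}(\mathbf Z,\mathcal M)=O(\sqrt\Delta)$.

Taylor expansion at a nearest point $\mathbf Z_*\in\mathcal M$ gives

$$\langle\nabla\mathcal L(\mathbf Z),\mathbf Z-\mathbf Z_*\rangle=2\Delta+O(|\mathbf Z-\mathbf Z_*|^3)\ge\Delta.$$

So on a small ball around $\mathbf Z_\infty$ there are constants $c,c'>0$ with

$$c\Delta\le|\nabla\mathcal L|^2\le c'\Delta.$$

Along the flow, $\Delta$ and $g$ therefore decay exponentially. This proves (a).

On this ball, a gradient step with small enough $\eta$ satisfies $\Delta_{s+1}\le\Delta_s-\frac\eta2|\nabla\mathcal L(\mathbf Z_s)|^2$, where $s$ now counts iterations. Consequently

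$$\Delta_{s+1}\le(1-c\eta/2)\Delta_s,\qquad|\mathbf Z_{s+1}-\mathbf Z_s|\le4c^{-1/2}\big(\sqrt{\Delta_s}-\sqrt{\Delta_{s+1}}\big).$$

There is thus a smaller open ball, independent of $\eta$, from which gradient descent stays in the first ball and converges linearly to a point of $\mathcal M$.

The flow enters the smaller ball at some finite time. Until then it remains in a compact subset of the domain on which $\mathcal L$ is smooth. Gradient descent is Euler's method for the flow, so it also enters the smaller ball for all sufficiently small $\eta$. This proves (b). ∎
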